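# Linear Programming Inside Dense Marriage Markets

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Gale-Shapley algorithm is known to be an execution of the dual simplex method, with zero objective, on the linear system that describes stable marriages. This paper shows that the same method on the same system can do anything that it does on any other rational system. Given such a system, the variables of every sufficiently large and dense stable marriage problem can be numbered so that Bland's rule, started at the empty matching, passes through a short preparation and then repeats its pivots on the given system. The required size is polynomial and the preferences are arbitrary. When the numbering is part of the input, predicting which stable matching Bland's rule returns is PSPACE-complete, even for problems with only two stable matchings.

## 1. INTRODUCTION

In a *stable marriage problem*, men and women rank their acceptable partners. One seeks a matching in which no acceptable man and woman would both gain by leaving their positions for each other. Gale and Shapley [11] obtained such a matching through a sequence of proposals. Their process is short and predictable: no pair becomes engaged twice, and the outcome does not depend on the order of the proposals [17].

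Vande Vate [21] and Rothblum [20] described the stable matchings as the extreme solutions of a system of linear inequalities. Abeledo and Rothblum [1] then identified each engagement in the Gale-Shapley algorithm with a pivot of the dual simplex method on this system, with zero objective. They noted that, for a suitable numbering of the variables, these pivots obey a relaxed form of Bland's least index rule. We ask what the method can do when the variables are numbered differently.

Later work might suggest that it cannot do much. The system is totally dual integral (Király and Pap [14]), and even box-totally dual integral (Barbato and Lancini [3]). It admits primal simplex paths of strongly polynomial length (Kukharenko and Sanità [16]). Scarf's pivoting algorithm can also be implemented in polynomial time for stable marriage (Faenza, He, and Sethuraman [8]).

Our main result is that the method can do everything it does elsewhere, and that this requires no special preferences. Take any rational linear system of size $L$. Take any marriage problem with at most $n$ persons of each sex and at least $p(L)n^{11/6}$ acceptable pairs, where $p$ is a fixed polynomial. Then the variables can be numbered so that Bland's rule first assembles the given system inside the marriage tableau and then solves it, pivot for pivot, with each variable represented by a couple. The intermediate solutions are in general fractional.

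It follows that *every* large problem with complete lists has numberings for which Bland's rule takes $2^{n^{\Omega(1)}}$ pivots, and has bases whose determinants are equally large. Moreover, every rational polytope occurs, for suitable costs, as a face of the dual polyhedron of every sufficiently large problem with complete lists. Finally, using specially constructed preferences and numberings, we show that it is PSPACE-complete to decide whether Bland's rule ends at the men's or the women's preferred stable matching.

Universality theorems are known for flows with equality constraints (Itai [13]) and for three-way transportation polytopes (De Loera and Onn [6]), and our arithmetic by repeated addition follows that tradition. In those theorems the feasible region is universal and the instance is built for the purpose. Here the instance is prescribed, and its feasible region may be a single point. Disser and Mosis [7] reproduce simplex runs inside another algorithm, Wolfe's method.

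Exponential examples for Bland's rule on general linear programs are due to Avis and Chvátal [2]. PSPACE-completeness of the outcome was proved for the Lemke-Howson algorithm by Goldberg, Papadimitriou, and Savani [12], and for Dantzig's rule by Fearnley and Savani [9]. From the latter we borrow the plan of a clock that drives two registers.

## 2. THE MODEL AND THE DUAL SIMPLEX METHOD

A stable marriage problem has a set $M$ of men, a set $W$ of women, and a set $\mathcal E\subseteq M\times W$ of acceptable pairs. Each person has a strict order on his or her acceptable partners and prefers all of them to being single. We write $j>_m w$ if $m$ prefers $j$ to $w$, and similarly for women. The *marriage system* asks for nonnegative $x,r,s,t$ with

$$r_m=1-\sum_{w}x_{m,w},\qquad m\in M,\tag{1}$$

$$s_w=1-\sum_{m}x_{m,w},\qquad w\in W,\tag{2}$$

$$t_{m,w}=x_{m,w}+\sum_{j>_m w}x_{m,j}+\sum_{i>_w m}x_{i,w}-1,\qquad (m,w)\in\mathcal E,\tag{3}$$

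where $x$ is indexed by $\mathcal E$. The system is feasible [11], and the $x$-parts of its basic feasible solutions are exactly the incidence vectors of the stable matchings [20, 21]. The variables $r,s,t$ form the *empty basis*, at which all our executions on (1)–(3) start. A numbering of the variables is *standard* if it lists first the $x$'s, then the $r$'s, then the $s$'s, and finally the $t$'s.

Consider any system of linear equations in nonnegative variables. Given a basis, the *row* of a basic variable is its expression as an affine function of the nonbasic variables. As in [1], *Algorithm FDS* is the dual simplex method with zero objective. In each pivot a variable with negative value leaves the basis, and a variable with a positive coefficient in its row enters. The algorithm stops when no variable is negative, or when the chosen row has no positive coefficient, which proves infeasibility. *Bland's rule* makes both choices by least number, and it guarantees termination [5].

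We first note that the relaxation of Bland's rule used in [1] is not needed.

THEOREM 1. *For each execution of the Gale-Shapley algorithm with one proposal at a time, there is a standard numbering under which Bland's rule generates the same sequence of matchings.*

PROOF. Let $e_1,\dots,e_q$ be the successive engagements. By [1, Lemma 6 and Theorem 7], exchanging $t_{e_i}$ for $x_{e_i}$, for $i=1,\dots,q$, is an execution of Algorithm FDS whose basic solutions are the successive matchings. In particular $x,r,s$ stay nonnegative. Put $x_{e_1},\dots,x_{e_q}$ first among the $x$'s and $t_{e_1},\dots,t_{e_q}$ first among the $t$'s. At the $i$th pivot, $t_{e_i}$ is the first negative variable and $x_{e_i}$ is the first nonbasic one. ∎

The systems that we shall reproduce have the form

$$u=b+Av,\qquad u\ge0,\quad v=(v_1,\dots,v_d)\ge0,\tag{4}$$

with $A$ and $b$ integral and with initial basis $u$. The *size* of (4) is the number of bits needed to write it down. Any rational system with a given basis can be brought to this form by multiplying its basic variables by positive integers. This does not affect Algorithm FDS.

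It is sometimes convenient to specify a system by listing its variables as affine functions of free *coordinates*. A basis is then given by a minimal set of variables whose vanishing determines the coordinates, these being the nonbasic variables. The following example is a version of the Klee-Minty construction [15, 2].

The *counter* of length $T$ has coordinates $\gamma_1,\dots,\gamma_T$. Its variables are $\gamma_l-\gamma_{l+1}$ and $\gamma_l+\gamma_{l+1}$ for $l=1,\dots,T$, numbered by increasing $l$, where $\gamma_{T+1}=1$. Each $\gamma\in\{\pm1\}^T$ corresponds to a basis with one nonbasic variable from each pair. The *reading* of this basis is $\sum_{l:\gamma_l=1}2^{l-1}$, the sum being over $l\le T$.

LEMMA 2. *Started at reading $0$, Bland's rule takes the counter through the readings $0,1,\dots,2^T-1$ and stops at a feasible solution.*

PROOF. The basic variable of the $l$th pair has value $2\gamma_l$. So the leaving variable belongs to the first pair with $\gamma_l=-1$. It equals its partner plus or minus $2\gamma_{l+1}$, and $\gamma_{l+1}$ depends only on nonbasic variables of later pairs. Hence the partner enters. This reverses the signs of $\gamma_1,\dots,\gamma_l$, which adds one to the reading. ∎

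## 3. NETWORKS IN DENSE MARRIAGE PROBLEMS

In this section we identify a configuration of persons that performs addition, and we show that no dense problem avoids it.

A *cell* is a directed graph with four nodes $\alpha,\beta,\nu,\pi$ and seven arcs: three from $\alpha$ to $\beta$, two from $\alpha$ to $\nu$, one from $\alpha$ to $\pi$, and one from $\nu$ to $\pi$. A *network* is a directed graph whose nodes are divided into nonempty levels $0,\dots,D$. Level $0$ is a disjoint union of cells. Each node of level $l\ge1$ has one or two entering arcs, possibly parallel, from level $l-1$. There are no other arcs. The *size* $N$ of the network is the number of arcs plus twice the number of nodes. Thus $N\ge15$ and $N\ge2D+3$.

A *realization* of a network in a marriage problem identifies the nodes with distinct men and assigns distinct women $w_g$ and $w_a$ to the nodes $g$ and the arcs $a$, so that:

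(i) $w_g$ forms an acceptable pair with $g$, and $w_a$ forms acceptable pairs with both ends of $a$;

(ii) $w_a$ prefers the head of $a$ to its tail;

(iii) each man $g$ prefers $w_g$ and the women of his entering arcs to the women of his leaving arcs.

For a node $g$, and for an arc $a$ from $h$ to $g$, write

$$x_g\equiv x_{g,w_g},\qquad x_a\equiv x_{g,w_a},\qquad t_a\equiv t_{h,w_a}.$$

When all other $x$-variables vanish, (1) and (3) give

$$r_g=1-x_g-\sum_{a\text{ enters }g}x_a,\qquad t_a=x_a-r_h\quad(h\text{ the tail of }a).\tag{5}$$

In that case every other $r$-variable equals $1$, and every $s$-variable equals $1$, $1-x_g$, or $1-x_a$.

The next proof combines a peeling of the preference lists, akin to the height tables of Milans [18], with dependent random choice [10]. The latter is applied level by level, as in work on graded digraphs [19].

THEOREM 3. *A marriage problem with at most $n$ men, at most $n$ women, and at least $N^2n^{11/6}$ acceptable pairs contains a realization of every network of size $N$. A realization can be found in polynomial time.*

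PROOF. Let $k=\lfloor|\mathcal E|/(Nn)\rfloor$, $\rho=k/n$, and $\theta=\rho^2n/2$. Then $\rho\le1$ and $k\ge(N-1)n^{5/6}$, so

$$\rho^6n\ge(N-1)^6\ge200N^2.\tag{6}$$

In particular $k\ge\theta\ge2N$.

We remove pairs from $\mathcal E$ in $R=2D+2$ rounds. The men act in round $1$ and in the even rounds, and the women act in the other rounds. An acting man with at least $k$ remaining pairs *takes* his $k$ best. An acting woman with at least $k$ remaining pairs takes her $k$ worst. An acting person with fewer than $k$ remaining pairs discards them all. Let $E_i$ be the set of pairs taken in round $i$, and let $V_i$ be the set of persons who take them.

For $i\ge3$, every pair of $E_i$ survived round $i-1$, so it joins $V_i$ to $V_{i-1}$. Similarly, every man in some $V_i$ belongs to $V_1$. Each round removes at most $kn$ pairs. Hence at least $(N-R)kn\ge kn$ pairs survive all the rounds, and so $|V_R|\ge k$.

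We next find sets $U_i\subseteq V_i$ with $|U_i|\ge\theta$, for $i=R,\dots,2$, such that for $i\ge3$ any two members of $U_{i-1}$ have at least $N$ common $E_i$-neighbors in $U_i$. Put $U_R=V_R$. Given $U_i$, choose two of its members uniformly and independently, and let $Q\subseteq V_{i-1}$ be the set of their common $E_i$-neighbors. Each member of $U_i$ has exactly $k$ neighbors in $E_i$. By the Cauchy-Schwarz inequality, the expected size of $Q$ is at least $k^2/n=2\theta$.

Call a set of two members of $V_{i-1}$ *bad* if they have fewer than $N$ common $E_i$-neighbors in $U_i$. By (6), the expected number of bad sets in $Q$ is at most $\frac12n^2(N/\theta)^2\le\theta$. So, for some choice of the two members, deleting one person from each bad set in $Q$ leaves a suitable $U_{i-1}$.

We now place the cells in $U_2$, one at a time. Whenever we make a choice, fewer than $N$ persons have been used. Thus $U_2$ has $q\ge\theta/2$ unused men, each with at least $k/2$ unused $E_2$-neighbors. Since $q\rho/2\ge8$, convexity shows that some four of these men have at least

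$$n\binom{q\rho/2}{4}\Big/\binom q4\ \ge\ n(\rho/4)^4\ >\ 144$$

common unused $E_2$-neighbors. As $144=6\cdot4!$, seven of these women rank the four men in the same order. Name the men $\alpha,\beta,\nu,\pi$, from worst to best in that order. Assign to the arc from $\nu$ to $\pi$ the one of the seven women whom $\nu$ likes least. Assign the other six to the remaining arcs arbitrarily.

For $l=1,\dots,D$ we place level $l$ in $U_{2l+2}$. Given a node of level $l$, assign to each of its entering arcs an unused woman of $U_{2l+1}$ who is an $E_{2l+1}$-neighbor of the tail. Then identify the node with an unused man of $U_{2l+2}$ who is an $E_{2l+2}$-neighbor of these one or two women. Finally, let each $w_g$ be an unused $E_1$-neighbor of $g$.

Condition (i) is clear. A man prefers the pairs he takes to all his pairs in later rounds, and a woman has the opposite preference. Together with the choices made inside the cells, this gives (ii) and (iii). Every choice can be made by searching through sets of at most four persons. ∎

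## 4. THE MAIN RESULT

Fix a system (4) of size $L$ and a numbering of its variables. We use $z$ to denote any one of the variables $u_i,v_j$. We construct a network and then a numbering.

Level $0$ has $d+3$ cells. Their variables $x_\nu$ are called the *inputs* and are denoted $y_1,\dots,y_d,e_1,e_2,e_3$. With $H=1+\sum_{i,j}|A_{ij}|$, define linear forms in the inputs by

$$f_{v_j}=y_j+e_1-2e_2,\qquad f_{u_i}=\sum_jA_{ij}f_{v_j}+H(e_1-e_3)+b_ie_3.\tag{7}$$

Some nodes receive a linear form as a *label*. In the cell with input $\xi$, the nodes $\alpha,\nu,\pi$ have labels $0,-\xi,\xi$. A node with two entering arcs whose tails have labels $f$ and $f'$ has label $-f-f'$. If a level contains the labels $0,\pm f,\pm f'$, then the next level can be given these labels together with $\pm(f+f')$, where $f=f'$ is allowed. By doubling and adding, we build a network of size polynomial in $L$ that has a zero label on every level and has all the labels $-f_z$ on one level $l\ge1$.

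Add to level $l$ a node $o'$ with a single entering arc, from a node labeled $0$. For each $z$, add a node $o_z$ with arcs from $o'$ and from the node labeled $-f_z$. These new nodes have no labels.

Let $\Lambda$ be an integer that exceeds by at least one the absolute value of every variable in every basic solution of (4). Let $K$ be a power of two that is at least $\Lambda$ times the sum of the absolute values of the coefficients of each label introduced so far. By Cramer's rule, $\Lambda$ and $K$ can be chosen with polynomially many bits. Put $\varepsilon=1/(3K)$.

For $i=1,2,3$, add by repeated doubling nodes labeled $\pm2e_i,\pm4e_i,\dots,\pm Ke_i$. All arcs introduced up to this point are called *inner*. Finally, add an arc $a(z)$ leaving each $o_z$ and an arc $a(e_i)$ leaving the node labeled $-Ke_i$, each with a new node as its head. The size of the resulting network is polynomial in $L$.

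Call values of the inputs *moderate* if $0\le e_i\le\varepsilon$ and $|y_j|\le\Lambda\varepsilon$ for all $i,j$. At moderate inputs every label has absolute value at most $1/3$.

Suppose that the network is realized in a marriage problem, and write $\hat z\equiv x_{a(z)}$. Order the inner arcs as follows. The cells come first, one after another. Each cell begins with its three arcs $a_1,a_2,a_3$ into $\beta$ and ends with the arc from $\nu$ to $\pi$. The other inner arcs follow by increasing level of their heads. Take a standard numbering that lists the $x$-variables in four groups:

I. the $x_a$ of the inner arcs in the above order, with $x_\alpha$ inserted between $x_{a_2}$ and $x_{a_3}$ in each cell, and then $e_1$;

II. the $\hat z$, in the order of the given numbering of (4);

III. $y_1,\dots,y_d,e_2,e_3$;

IV. all other $x$-variables.

The $t$-variables begin with the *listed* ones. These are the $t_a$ of the inner arcs in the above order, then $t_{a(e_1)}$, then the $t_{a(z)}$ in the given order, and then $t_{a(e_2)}$ and $t_{a(e_3)}$. The remaining $t$-variables follow in any order.

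LEMMA 4. *Under such a numbering, Bland's rule has the following behavior.*

(a) *After at most $N$ pivots, where $N$ is the size of the network, it reaches a basis $\mathcal B^*$ in which the $\hat u_i$ are basic and the $\hat v_j$ are nonbasic. When the other nonbasic variables are set to zero,*

$$\hat u=\varepsilon b+A\hat v.\tag{8}$$

(b) *It then performs on the variables $\hat z$ all the pivots that Bland's rule performs on* (4), *in the same order.*

(c) *Suppose the execution on* (4) *ends at a feasible solution. Then, after these pivots, $x,r,s\ge0$, the variables of group IV and the listed $t$-variables are nonbasic, all other $t$-variables are basic, and $r_{o_z}$ is $\varepsilon$ times the final value of $z$.*

PROOF. Call a variable *late* if it comes after group III. No late variable will enter in the pivots described below. Setting the nonbasic late variables to zero changes neither the basic solution nor the coefficients of earlier nonbasic variables. We do so throughout, and we may therefore use (5). Whenever $x,r,s\ge0$ and the first basic $t$-variable is negative, that variable leaves.

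*Stage 1.* We claim that the variables of group I other than $e_1$ enter in order. At its turn, each of them is the first nonbasic variable, so it enters provided its coefficient in the leaving row is positive.

Consider a cell. First $t_{a_1}=x_{a_1}+x_\alpha-1$ leaves and $x_{a_1}$ enters with value $1$. The same then happens for $a_2$. Now

$$r_\beta=-1+2x_\alpha-x_{a_3}$$

is the only negative variable among $x,r,s$. It leaves, and $x_\alpha$ enters with value $1/2$. Next

$$t_{a_3}=-\tfrac12+\tfrac32x_{a_3}$$

leaves and $x_{a_3}$ enters. From then on $x_\alpha=2/3$ and $r_\alpha=x_{a_1}=x_{a_2}=x_{a_3}=1/3$.

When the turn of any other inner arc $a$ comes, all arcs entering its tail $h$ have been treated. Inductively, $r_h$ has value $1/3$, or $2/3$ if $h=o'$, and it does not depend on $x_a$. So $t_a=x_a-r_h$ leaves and $x_a$ enters. As the arcs into a node $g\ne\beta$ are treated, $r_g$ decreases from $1$. It ends at $1/3$ if $g$ is labeled, at $2/3$ if $g=o'$, and at $0$ if $g=o_z$. Hence $x,r,s$ stay nonnegative during these pivots, and the claim follows.

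From now on, (5) and induction along the network give

$$r_g=\tfrac13+f\ \text{ if }g\text{ has label }f,\qquad r_{o'}=\tfrac23,\qquad r_{o_z}=f_z,\tag{9}$$

and $x_a=r_h$ for every inner arc $a$ with tail $h$. This has two consequences at moderate inputs. First, all variables of group I are nonnegative. Second, if also all $y_j$ and $f_z$ are nonnegative and each $\hat z$ equals $0$ or $f_z$, then $x,r,s\ge0$.

*Stage 2.* The variable $t_{a(e_1)}=-\frac13+Ke_1$ leaves, and $e_1$ enters with value $\varepsilon$. By (7) and the choice of $H$, every $f_z$ is now positive. Hence the variables $t_{a(z)}=\hat z-f_z$ leave in order. Each time $\hat z$ is the first nonbasic variable, and it enters. Thereafter $\hat z=f_z$.

*Stage 3.* The variable $t_{a(e_2)}=-\frac13+Ke_2$ leaves. The only variable of groups I–III in its row is $e_2$, which enters with value $\varepsilon$. Now $\hat v_j=y_j-\varepsilon$. As long as each $\hat v_j$ has value $-\varepsilon$ or $0$, the inputs are moderate and all $\hat u_i$ are positive. So the $\hat v_j$ leave one after another, and each is replaced by $y_j$ with value $\varepsilon$.

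Again $x,r,s\ge0$. Hence $t_{a(e_3)}$ leaves and $e_3$ enters with value $\varepsilon$. Call the resulting basis $\mathcal B^*$. Substituting $e_1=e_2=e_3=\varepsilon$ in (7) gives (8) and $y_j=\hat v_j+\varepsilon$. There has been one pivot for each arc, one for each cell, and one for each $v_j$. This proves (a).

By (8), each basis of (4) corresponds to a basis of (1)–(3) that agrees with $\mathcal B^*$ outside group II. In it $\hat z=\varepsilon z$, and the coefficients that relate variables of group II are those of (4). The inputs are moderate because $y_j=\varepsilon(v_j+1)$. So the variables of group I are basic and nonnegative, and none of them can be chosen to leave or to enter. Whenever Bland's rule makes a pivot in (4), it therefore makes the corresponding pivot in (1)–(3). This proves (b). Part (c) follows from (9) and its second consequence. ∎

THEOREM 5. *There is a polynomial $p$ with the following property. Let a system* (4) *of size $L$ be given with any numbering. Let a stable marriage problem have at most $n$ men, at most $n$ women, and at least $p(L)n^{11/6}$ acceptable pairs. Then one can find, in polynomial time, a standard numbering of* (1)–(3) *and distinct $x$-variables $\hat z$, one for each variable $z$ of* (4), *such that Bland's rule, started at the empty basis, makes at most $p(L)$ preparatory pivots and then repeats on the $\hat z$ its entire execution on* (4). *During the repetition the values of the $\hat z$ are a fixed positive multiple of those of the $z$.*

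PROOF. Choose $p$ so that $p(L)\ge N^2$ for the network constructed above. Realize the network by Theorem 3, and apply Lemma 4. ∎

For $n$ men and $n$ women with complete lists, the hypothesis reduces to $n\ge p(L)^6$.

COROLLARY 6. *There is a constant $\delta>0$ such that, for all large $n$, every problem with $n$ men, $n$ women, and complete lists has the following properties.*

(a) *Under some standard numbering, Bland's rule makes at least $2^{n^\delta}$ pivots.*

(b) *Some execution of Algorithm FDS from the empty basis cycles.*

(c) *Some basis matrix of* (1)–(3) *has a determinant of absolute value at least $2^{n^\delta}$.*

PROOF. Let $T=\lceil n^\delta\rceil+1$, with $\delta$ small enough for Theorem 5 to apply to the systems below. For (a), use the counter of length $T$ and Lemma 2.

For (b), use a rational linear program on which the dual simplex method cycles [4]. Its cycle is also a cycle of Algorithm FDS, and by (8) it can be followed from $\mathcal B^*$.

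For (c), use the system $u_1=2^Tv_1$. The determinant of $\mathcal B^*$ is a nonzero integer, and exchanging $\hat u_1$ for $\hat v_1$ multiplies its absolute value by $2^T$. ∎

The next consequence involves no pivoting rule. Given costs $c$ on the acceptable pairs, the *dual polyhedron* is the feasible region of the dual of the program that minimizes $cx$ over the marriage system.

COROLLARY 7. *Let $P=\{\lambda\ge0:A^{\mathsf T}\lambda\le c'\}$ be nonempty and bounded, with $A$ and $c'$ integral, and let $L$ be the size of the system $u=Av$. Every marriage problem that satisfies the hypothesis of Theorem 5 has costs for which a face of the dual polyhedron is affinely isomorphic to $P$.*

Every rational polytope has this form after a translation.

PROOF. Take the basis $\mathcal B^*$ for the system $u=Av$. Let the objective be $c'\hat v$ plus $C$ times the sum of the other nonbasic variables. By (1)–(3), it can be written as $cx$ plus a constant.

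The dual polyhedron is affinely isomorphic to the set of nonnegative reduced cost vectors. A reduced cost vector is determined by its entries on the basic variables. Consider the face on which all these entries vanish except the entries $\lambda$ on $\hat u$. By (8), the entries on $\hat v$ are then $c'-A^{\mathsf T}\lambda$. The entry on any other nonbasic variable is $C$ minus a linear function of $\lambda$ that does not depend on $C$. As $P$ is bounded, these last entries are nonnegative throughout $P$ when $C$ is large. The face is then parametrized by $P$. ∎

## 5. THE MATCHING SELECTED BY BLAND'S RULE

After the repetition in Theorem 5, Bland's rule continues until it finds a stable matching. In this section we make that matching record the result of the repeated computation. We first need a system (4) on which the computation is hard to predict.

Fix $\kappa\ge1$. An instance of the *iteration problem* consists of a map $F:\{\pm1\}^k\to\{\pm1\}^k$, a vector $X^0\in\{\pm1\}^k$, and an integer $T$ written in unary. Each component $F_i$ depends on a set $J_i$ of at most $\kappa$ coordinates and is given by a table. The question is whether the first coordinate of the $2^T$th iterate of $X^0$ equals $1$.

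For a suitable constant $\kappa$ this problem is PSPACE-hard. Indeed, one step of a space-bounded Turing machine is such a map on the cell-by-cell encoding of its configurations. We may assume that halting configurations are fixed and display the verdict in their first bit.

LEMMA 8. *From an instance of the iteration problem one can construct, in polynomial time, a numbered system* (4) *and a variable $z$ such that Bland's rule ends at a feasible solution, and $z$ is positive in that solution if and only if the answer is yes.*

PROOF. We begin with the counter of length $T+3$ and call its reading modulo $8$ the *phase*. Thus $\gamma_3=-1$ in phases $0$–$3$ and $\gamma_3=1$ in phases $4$–$7$. For $\phi\in\{1,5\}$, let $\Gamma_\phi=\sum_{l=1}^3(1\pm\gamma_l)$, with signs chosen so that $\Gamma_\phi=0$ in phase $\phi$. In the other phases $\Gamma_\phi\ge2$.

Add coordinates $X_i$ and $Y_i$ for $i=1,\dots,k$. An *instruction* is a triple $(Z,\sigma,\Delta)$ consisting of a target coordinate, a sign, and an affine function. With $C=3\kappa+3$, we use the instructions

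$$\Big(Y_i,\ F_i(\eta),\ 3-3\sum_{j\in J_i}(1-\eta_jX_j)-C\Gamma_1\Big),\qquad\eta\in\{\pm1\}^{J_i},$$

$$\big(X_i,\ \sigma,\ 3-3(1-\sigma Y_i)-C\Gamma_5\big),\qquad\sigma=\pm1.$$

Each instruction has a further coordinate $\omega$ of its own. Besides those of the counter, the variables are:

- $\omega$ and $\psi=\sigma Z+\omega-\Delta$ for each instruction;
- the *bounds* $2\pm Y_i$ and $1\pm X_i$;
- the *clamps* $2-\gamma_3\pm Y_i$.

We number first the $\psi$'s of the targets $Y_i$, then their bounds, and then their $\omega$'s. The same three classes for the targets $X_i$ come next, then the clamps, and last the counter. The counter's rows involve only its own variables. So it advances as in Lemma 2, and only when all other variables are nonnegative.

A basis is *at rest* if the phase is $0$ and the nonbasic variables outside the counter are all the $\omega$'s and one bound for each $X_i$ and each $Y_i$. We start at rest, with reading $0$, $X=X^0$, and all $Y_i=2$. We show that eight phases replace $X$ by $F(X)$ and, unless the counter has finished, return to rest.

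All $X_i$ and $Y_i$ will stay in $[-3,3]$. Hence $\Delta\le-3$ for an instruction outside its own phase, and $\psi\ge0$ whenever $\Delta\le-3$ and $\omega=0$. In particular, at rest no variable outside the counter is negative.

*Phase 1.* Each target $Z=Y_i$ has exactly one instruction with $\Delta=3$, and its sign is $\sigma=F_i(X)$. Its other instructions have $\Delta\le-3$. Write the bounds of $Z$ as $q^+=\theta-\sigma Z$ and $q^-=\theta+\sigma Z$, where $\theta=2$. The function $\Delta$ depends only on nonbasic variables numbered after $\psi$, $q^\pm$, and $\omega$.

If $q^+$ is nonbasic, then $\psi=\theta-\Delta-q^++\omega$ leaves and $\omega$ enters. If $q^-$ is nonbasic, then $\psi=-\theta-\Delta+q^-+\omega$ leaves and $q^-$ enters, which makes $\sigma Z=3$. After that, $q^+=\theta-\Delta-\psi+\omega$ leaves and $\omega$ enters. In both cases we end with $\psi$ and $q^+$ nonbasic, $Z=\sigma\theta$, and

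$$\omega=\Delta-\theta+\psi+q^+,\tag{10}$$

which has positive value. No other variable outside the counter is negative during these steps, and the pivots for different targets do not affect each other. Thus $Y=2F(X)$.

*Phases 2 and 3.* Now $\Delta\le-3$. Each basic $\omega$ leaves, and by (10) its $\psi$ enters. The values of $X$ and $Y$ do not change.

*Phase 4.* Let $Y_i=2\sigma$, so that $q^+=2-\sigma Y_i$ is nonbasic. The clamp $q^+-\gamma_3$ has value $-1$. It leaves and $q^+$ enters. After these pivots $Y=F(X)$, and $Y$ is determined by nonbasic clamps and counter variables.

*Phases 5, 6, and 7.* The clamps and the counter are numbered after the variables of the targets $X_i$. So the arguments for phases $1$–$3$ apply with $Z=X_i$ and $\theta=1$. They give $X$ the value of $Y$.

*Phase 0.* The nonbasic clamp of $Y_i$ now gives $\sigma Y_i=3$. The bound $q^+$ equals that clamp plus $\gamma_3$ and has value $-1$. It leaves and the clamp enters. After these pivots the basis is at rest.

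The execution stops at a feasible solution in phase $7$ of the $2^T$th round. Take $z=1+X_1$. ∎

We cannot follow the marriage system in detail after the repetition ends. The next observation makes this unnecessary.

LEMMA 9. *Fix a feasible solution of a system. If the variable numbered $j$ enters under Bland's rule, then some variable numbered $j$ or higher is nonbasic before the pivot and positive in the fixed solution.*

PROOF. The leaving row has a negative constant term and is nonnegative at the fixed solution. So some variable with a positive coefficient in it is positive in that solution. The least number of a variable with a positive coefficient is $j$. ∎

THEOREM 10. *Given a stable marriage problem and a standard numbering, it is PSPACE-complete to decide whether Bland's rule, started at the empty basis, returns the man-optimal stable matching. This holds even if there are exactly two stable matchings and each woman has at most three acceptable men.*

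PROOF. The execution can be carried out in polynomial space, and its output can be compared with that of the Gale-Shapley algorithm.

For hardness, take the system and the variable $z$ of Lemma 8, form the network of Section 4, and put $o=o_z$. Build a marriage problem that realizes this network, has only the persons and pairs required by a realization, and has each man $g$ rank $w_g$ first. Add six persons with the following lists, best first, and append $w_1$ to the end of the list of $o$:

$$\begin{array}{lll}m_0:\ w_0;&\quad m_1:\ w_1,\,w_0,\,w_2;&\quad m_2:\ w_2,\,w_1;\\ w_0:\ m_0,\,m_1;&\quad w_1:\ m_2,\,o,\,m_1;&\quad w_2:\ m_1,\,m_2.\end{array}$$

The pairs $(g,w_g)$ and $(m_0,w_0)$ are mutual first choices, so they belong to every stable matching. There are exactly two stable completions. The man-optimal matching $\mu_M$ uses $(m_1,w_1)$ and $(m_2,w_2)$. The woman-optimal matching $\mu_W$ uses $(m_1,w_2)$ and $(m_2,w_1)$. Put

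$$\tau\equiv t_{m_1,w_0}=x_{m_1,w_0}+x_{m_1,w_1}+x_{m_0,w_0}-1,$$

$$\tau'\equiv t_{o,w_1}=x_{m_2,w_1}-r_o,\qquad\tau''\equiv t_{o,w_o}=x_o-1.$$

By (3), $\tau$ is the only positive $t$-variable at $\mu_M$, and $\tau'$ is the only positive $t$-variable at $\mu_W$. Use the numbering of Section 4, with $\tau,\tau',\tau''$ immediately after the listed $t$-variables.

Bland's rule reaches the basis described in Lemma 4(c). There $\tau=-1$, so $\tau$ leaves, and one of its three $x$-variables enters with value $1$. This keeps $x,r,s\ge0$ and changes no other $x$-variable. At this point $\tau'=-r_o=-\varepsilon z^*$, where $z^*$ is the final value of $z$. We consider two cases.

First suppose that $z^*>0$. Then $\tau'$ leaves next. All variables from $\tau'$ onward vanish at $\mu_M$, so by Lemma 9 $\tau'$ never reenters. The output therefore has $\tau'=0$, and it is $\mu_M$.

Next suppose that $z^*=0$. Then $\tau'$ stays basic, and $\tau''=-1$ leaves next. As long as $\tau'$ is basic, Lemma 9 applied to $\mu_W$ shows that no $t$-variable enters. So $\tau$ and $\tau''$ stay nonbasic during that time. By (3), $\tau'$ equals $\tau''$ plus a sum of $x$-variables. Thus $\tau'$ can be negative only when some $x$-variable is negative, and Bland's rule never chooses it to leave. Consequently $\tau$ is nonbasic at termination, and the output is $\mu_W$.

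The output is therefore $\mu_M$ exactly when the answer to the iteration problem is yes. ∎

Theorems 1, 5, and 10 concern the same linear system, the same initial basis, and the same pivoting rule. In a large problem with complete lists, one standard numbering produces the courtship of Gale and Shapley, while another produces any prescribed execution on a polynomially smaller system. Our numberings depend on the preferences and on the system to be reproduced. We do not know how Bland's rule behaves on (1)–(3) under a random numbering, or how far the exponent $11/6$ can be lowered.
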